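# Linear Time-Invariant Gradient Algorithms Lose a Logarithmic Factor on Saddle Point Problems with Unknown Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a matrix sector condition must be known in order to design a fast saddle point algorithm. The objective has condition number $\kappa$, but its splitting into convex and concave directions is unknown. Order $\kappa$ gradient evaluations per digit suffice if the splitting is known or if the objective is quadratic. We prove that this order is unattainable in general for linear time-invariant algorithms with scalar coefficients and dimension-independent guarantees, whatever their state dimension. With a fixed number of gradient evaluations per iteration, they need $\Omega(\kappa\log\kappa)$ evaluations per digit. With up to $\kappa^{1-\varepsilon}$ evaluations per iteration, they need $\Omega(\kappa\sqrt{\log\kappa})$. An explicit algorithm in the class needs $O(\kappa\log^2\kappa)$.

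## I. Introduction

Viewing a gradient algorithm as a linear system in feedback with the gradient has made it possible to compute convergence rates [2], to design fast algorithms [3], [5], and to bound what given multipliers can certify [4]. For strongly convex functions, the resulting rate is optimal in high dimension [6]. Gramlich, Ebenbauer and Scherer [1] extended the design to functions whose curvature lies between two possibly indefinite matrices $M\preceq L$. Their saddle point algorithms are built from $M$ and $L$, and so they know which directions to minimize and which to maximize.

It is natural to try to remove this knowledge, and for quadratic objectives it costs only a constant factor. MINRES [9] and the alternating step sizes of [10] do not use the splitting. They attain the order $\kappa$ of the known lower bounds for saddle point problems, which come from quadratic examples [7], [8]. For nonlinear gradients, however, this step size schedule can fail [10]. Other methods that do not need the splitting are Hamiltonian gradient descent, analyzed in [11] under higher-order smoothness, and the dimer method [12]. First-order methods for objectives with nondegenerate indefinite Hessians are also studied in [13]. We know of no lower bound beyond order $\kappa$ for the problem considered here.

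Our main contribution is such a bound. For linear time-invariant algorithms with scalar coefficients and dimension-independent guarantees, nonlinearity and an unknown splitting together cost an unbounded factor, although neither does alone. The factor is at least of order $\log\kappa$ when the number of gradient evaluations per iteration is fixed. The bound concerns the true worst-case rate, independently of any Lyapunov function or multiplier used to certify it. To show how far the bound could be raised, we also give an algorithm that loses only a factor of order $\log^2\kappa$.

## II. Problem statement and preliminary results

### A. Notation

The Euclidean, spectral and trace norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$. We write $\operatorname{Re}X=(X+X^*)/2$ and call $X$ *accretive* if $\operatorname{Re}X\succeq0$. The symbol $\ge$ is entrywise, and $\mathbf 1$ is the all-ones vector. A *Z-matrix* has nonpositive off-diagonal entries. An invertible Z-matrix that is accretive or has nonnegative row sums has a nonnegative inverse.

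### B. Problem statement

As in [1], $S(M,L)$ is the set of $C^1$ functions for which $f(z)-\frac12z^TMz$ and $\frac12z^TLz-f(z)$ are convex. For $0<m<l$ and a symmetric orthogonal matrix $J$, put

$$M_J=\tfrac{l+m}2J-\tfrac{l-m}2I,\qquad L_J=\tfrac{l+m}2J+\tfrac{l-m}2I.\tag{1}$$

Functions in $S(M_J,L_J)$ are $m$-strongly convex along one eigenspace of $J$ and $m$-strongly concave along the other. They have $l$-Lipschitz gradients and a unique critical point $z_f^*$. Let $\mathcal U$ be the union of these classes over all dimensions $d$ and all $J$, and let $\kappa=l/m$. We normalize $l=1$.

We consider algorithms with $n$ state vectors and $p$ gradient evaluations per iteration:

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad u_k^i=\nabla f(y_k^i),\quad i=1,\dots,p.\tag{2}$$

Here $x_k\in(\mathbb R^d)^n$ and $y_k,u_k\in(\mathbb R^d)^p$. The entries of $A,B,C,D$ are scalars that multiply vectors in $\mathbb R^d$, so the algorithm is the same in all orthonormal coordinates. The matrix $D$ is strictly lower triangular, so each query may use the preceding answers. Linear methods with $p$-periodic step sizes or momentum parameters have this form.

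The algorithm has **rate $\rho<1$ on $\mathcal U$** if there is a constant $c$, independent of $f$ and $d$, with the following property. For every $f\in\mathcal U$ there is a state $x_f^*$ with $Cx_f^*=(z_f^*,\dots,z_f^*)$ and

$$|x_k-x_f^*|\le c\rho^k|x_0-x_f^*|\qquad\text{for all }x_0\text{ and }k.$$

The parameters $n,A,B,C,D,c$ may depend on $\kappa$ in any way.

**Problem 1.** Determine how the least cost per digit, $p/\log(1/\rho)$, grows with $\kappa$.

### C. Properties of the class $\mathcal U$

**Lemma 1 (Interpolation [14]).** *Given finitely many pairs $(y_a,u_a)$, put $\hat u_a=u_a-M_Jy_a$ and $\hat y_a=L_Jy_a-u_a$. Some $f\in S(M_J,L_J)$ satisfies $\nabla f(y_a)=u_a$ for all $a$ if and only if there are numbers $\varphi_a$ with*

$$\hat u_b^T(\hat y_b-\hat y_a)\ge\varphi_b-\varphi_a\qquad\text{for all }a,b.\tag{3}$$

This is the interpolation theorem of [14] for the convex function $\tilde f(y)=f(y)-\frac12y^TM_Jy$, whose gradient is $(1-m)$-Lipschitz. One takes $\varphi_a=(1-m)\tilde f(y_a)-\frac12|\hat u_a|^2$.

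For two points with differences $\Delta y,\Delta u,\Delta f$, let $E=\Delta f-\frac12(u_a+u_b)^T\Delta y$ be the trapezoidal error. The two inequalities (3) say that $2(1-m)|E|\le\Delta\hat u^T\Delta\hat y$. For $m\le\frac12$, this gives

$$|E|+|\Delta u|^2+m|\Delta y|^2\le2\,\Delta u^TJ\Delta y.\tag{4}$$

## III. Main results

### A. Bounds on the achievable rate

**Theorem 2 (Lower bound).** *Suppose that (2) has rate $\rho$ on $\mathcal U$.*

*a) For every $p$ there is a constant $K_p$ such that, for all $\kappa\ge K_p$,*
$$1-\rho\le\frac{K_p}{\kappa\log\kappa}.$$

*b) For every $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$ such that, for all $\kappa\ge K_\varepsilon$ and $p\le\kappa^{1-\varepsilon}$,*
$$1-\rho\le\frac{K_\varepsilon\,p}{\kappa\sqrt{\log\kappa}}.$$

*The constants do not depend on $n$ or $c$. Both bounds remain true if the two eigenspaces of $J$ are known to have equal dimension.*

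The next algorithm shows that no bound of higher order than $\kappa\log^2\kappa$ is possible. Like the dimer method [12], it queries two points and uses the difference of their gradients. Let $\nu\ge2$ be the least integer with $2^\nu\ge\kappa\nu$, and put $\gamma_j=2^{-j}$ for $j=1,\dots,\nu$. With bars denoting averages over $j$, iterate

$$\begin{aligned}
g_k&=\tfrac12\big(\nabla f(z_k+a_k)+\nabla f(z_k-a_k)\big),& b_k^j&=(1-\gamma_j)b_{k-1}^j+g_k-g_{k-1},\\
h_k&=\tfrac12\big(\nabla f(z_k+a_k)-\nabla f(z_k-a_k)\big),& v_k^j&=(1-\gamma_j)v_{k-1}^j+h_k,\\
a_{k+1}&=\alpha(g_k+\bar b_k),& z_{k+1}&=z_k-\alpha^2(h_k+\nu^{-2}\bar v_k).
\end{aligned}\tag{5}$$

This has the form (2) with $p=2$ and $n=2\nu+3$.

**Theorem 3 (Upper bound).** *There are absolute constants $\alpha,K>0$ such that, for $\kappa\ge K$, algorithm (5) has rate $1-1/(K\kappa\log^2\kappa)$ on $\mathcal U$.*

### B. A class of multipliers

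Three lemmas prepare the proof of Theorem 2. Assume that (2) has rate $\rho$, and fix $\varrho\in(\rho,1)$. With $G(\zeta)=C(\zeta I-A)^{-1}B+D$, define

$$R_\pm(w)=\big(I\mp G(\varrho/w)\big)\big(I\mp mG(\varrho/w)\big)^{-1}.$$

The first lemma says that one Zames–Falb multiplier must serve the convex and the concave directions simultaneously.

**Lemma 4 (Existence of a common multiplier).** *The functions $R_\pm$ are analytic on $|w|\le1$ and satisfy $R_\pm(\varrho)\mathbf 1=\mathbf 1/m$. Moreover, there is a real $p\times p$ Laurent polynomial $\Pi(w)=\sum_j\Pi_jw^j$ such that:*

1. *all entries of all $\Pi_j$, except the diagonal of $\Pi_0$, are nonpositive;*
2. *$\Pi(\varrho)\mathbf 1\ge0$ and $\Pi(1/\varrho)^T\mathbf 1\ge0$;*
3. *on $|w|=1$, we have $\operatorname{Re}\Pi\succ0$, and $\Pi R_+$ and $\Pi^*R_-$ are accretive.*

The sign pattern passes to the Wiener–Hopf factors, as it does for Markov chains [18].

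**Lemma 5 (Factorization).** *We have $\Pi(w)=\Psi_2(1/w)^T\Psi_1(w)$ with real matrix polynomials $\Psi_i$ that are invertible on $|w|\le1$. The matrices $\Psi_i(0)$ are lower triangular with the same positive diagonal. All other entries of the coefficients of $\Psi_i$ are nonpositive, and $e_i:=\Psi_i(\varrho)\mathbf 1\ge0$.*

Define

$$\Theta=\Psi_1\Psi_2^{-1},\qquad Y_+=\Psi_1R_+\Psi_2^{-1},\qquad Y_-=\Psi_2R_-\Psi_1^{-1}.$$

On the unit circle, these matrices are congruent to $\Pi$, $\Pi R_+$ and $\Pi^*R_-$. By the Poisson formula they are accretive in the disc, and $\operatorname{Re}\Theta\succ0$ there. The matrices $Y_\pm(0)$ are unit lower triangular. Lemma 4 and the identity $(1+m)(R_++R_-)=2I+2mR_-R_+$ give

$$Y_+(\varrho)e_2=e_1/m,\qquad Y_-(\varrho)e_1=e_2/m,\tag{6}$$

$$\Theta^{-1}Y_++Y_-\Theta=\tfrac2{1+m}(I+mY_-Y_+).\tag{7}$$

**Lemma 6 (Positivity inequality).** *For $0<w\le\varrho$ and $\eta>0$, let $H_+=(\Theta(w)+\eta I)^{-1}$ and $H_-=(\Theta(w)^{-1}+\eta I)^{-1}$. Then*

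$$e_1^Te_2\le e_1^TH_+e_1+e_2^TH_-e_2+\tfrac\eta4\big(|e_1|^2+|e_2|^2\big).$$

The proof of Theorem 2 combines these facts as follows. By (6), a fast algorithm makes $Y_\pm$ act like integrators over order $\log\kappa$ frequency octaves. Their total dissipation is fixed, so they are almost lossless in some octave. By (7), $\Theta$ is then almost skew-symmetric in the directions $e_1,e_2$. Lemma 6 permits this only if $e_1^Te_2$, which after normalization measures the convergence rate, is small.

### C. Comparison to IQC based approaches

The bounds in [4] hold for prescribed multipliers, and the Lyapunov functions of [1] correspond to multipliers with a single delay. Lemma 4 removes such restrictions. It adapts known duality arguments for performance estimation [14] and for the exactness of multipliers in high dimension [15]. Uniformity in $d$ matters here, since multipliers are not necessary for scalar nonlinearities [16].

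Factorized multipliers are used for synthesis in [5], and analytic interpolation is used for algorithm design in [17]. Counting dissipation over octaves is in the spirit of Bode's integral relations [19]. The new step is to play the sign pattern of the factors, through Lemma 6, against the coupling equation (7).

## IV. Examples

### A. Known splitting

If $J$ is available, the structured gradient method of [1] reads $z_{k+1}=z_k-\frac2{1+m}J\nabla f(z_k)$. It has rate $\frac{\kappa-1}{\kappa+1}$ on $S(M_J,L_J)$. By Theorem 2, no algorithm (2) with $p\le\kappa^{1-\varepsilon}$ comes within a constant factor of this cost.

### B. Quadratic objectives

For quadratic $f$, the vector $\nabla f(z+\nabla f(z))-\nabla f(z)$ is the gradient of $\frac12|\nabla f|^2$, which has condition number at most $\kappa^2$. The heavy ball method for this function has the form (2) with $p=2$. It attains every rate above $\frac{\kappa-1}{\kappa+1}$ on the quadratics in $\mathcal U$. Thus Theorem 2 cannot be proved with quadratic examples.

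### C. One gradient per iteration

For $p=1$, the relation $R_+(\varrho)=1/m$ forces a pole of $G$ at $\zeta=1$, while $G(\infty)=0$. Hence $G(\zeta)=\pm1/m$ for some real $\zeta>1$. This gives $R_+$ or $R_-$ a pole in the disc, contrary to Lemma 4. So $p=2$, as in (5), is the smallest possible choice.

## V. Conclusion

For linear time-invariant algorithms with scalar coefficients and fixed $p\ge2$, the least dimension-independent cost per digit on $\mathcal U$ lies between constant multiples of $\kappa\log\kappa$ and $\kappa\log^2\kappa$. Within this class, the rates of [1] therefore cannot be kept when the splitting is unknown.

We have not closed the gap between the two powers of the logarithm. The lower bound does not cover adaptive or randomized algorithms, non-periodic schedules, periods of order $\kappa$, or guarantees for one fixed dimension.

## Appendix: Proofs

### A. Proof of Lemma 4

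**Step 1 (closed loops).** Substituting $u=\pm my+\tilde u$ in (2) gives systems with transfer functions $G_\pm=(I\mp mG)^{-1}G$ from $\tilde u$ to $y$. Apply the rate assumption to $f(z)=\frac m2(z-z^*)^TJ(z-z^*)$. It shows that both state matrices have spectral radius at most $\rho$. It also shows that the constant input $\tilde u=\mp m\mathbf 1$ produces the steady state $y=\mathbf 1$, so $G_\pm(1)\mathbf 1=\mp\mathbf 1/m$. Since $R_\pm(w)=I\mp(1-m)G_\pm(\varrho/w)$, the claims about $R_\pm$ follow.

**Step 2 (separation).** Choose $T$ with $c\rho^T<\varrho^T$. Take $J=\operatorname{diag}(I,-I)$ with both blocks of size $n+pT$. Regard $x_0,u_0,\dots,u_{T-1}$ as free vectors, and determine $x_k,y_k$ from the linear equations in (2). Number the $pT$ pairs $(y_k^i,u_k^i)$ in query order, and add the pair $(y_*,u_*)=(0,0)$.

The numbers

$$t_{ab}=\hat u_b^T(\hat y_b-\hat y_a),\qquad t_0=\varrho^{-2T}|x_T|^2-|x_0|^2$$

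depend linearly on the two Gram matrices of the free vectors, one for each eigenspace of $J$. Every pair of positive semidefinite matrices occurs. Pairs of total trace one therefore give a compact convex set $\mathcal K$ of vectors $t$.

This set does not meet the polyhedral cone

$$\{t:\ t_0\ge0,\ \ t_{ab}\ge\varphi_b-\varphi_a\text{ for some }\varphi\text{ and all }a,b\}.$$

Otherwise, by Lemma 1, the data would be a run of (2) on some $f\in\mathcal U$ with $\nabla f(0)=0$, and hence $x_f^*=0$. Then $t_0\ge0$ would force $x_0=0$. All $u_k$ would vanish too, contradicting the normalization.

Strict separation gives $\mu_0,\mu_{ab}\ge0$ with $\sum_b\mu_{ab}=\sum_b\mu_{ba}$ and $\sum\mu_{ab}t_{ab}+\mu_0t_0<0$ on $\mathcal K$. The sum equals $\sum_{a,b\ne*}\Omega_{ba}\hat u_b^T\hat y_a$, where $\Omega$ is a Z-matrix with nonnegative row and column sums. By compactness we may add a small positive multiple of $I$ to $\Omega$, so that $\operatorname{Re}\Omega\succ0$.

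Now let one Gram matrix vanish and the other have rank one. For each sign $J=\pm1$ and every scalar trajectory, we obtain

$$\operatorname{Re}(\hat u^*\Omega\hat y)+\mu_0t_0\le0.\tag{8}$$

This extends to complex trajectories by adding real and imaginary parts.

**Step 3 (frequency domain).** Split $\Omega$ into $p\times p$ blocks $\Omega^{(k,j)}$, $0\le k,j<T$, and put

$$\Pi(w)=\sum_{k,j}\varrho^{k+j}w^{k-j}\,\Omega^{(k,j)}.$$

Properties 1 and 2, and $\operatorname{Re}\Pi\succ0$ on the circle, follow from the corresponding properties of $\Omega$.

For $|w|=1$ and $\zeta=\varrho/w$, the closed loops of Step 1 have trajectories proportional to $\zeta^k$ with any input amplitude $\tilde u\in\mathbb C^p$. On these trajectories $t_0=0$. The amplitudes of $(\hat u,\hat y)$ are $(\tilde u,-R_+\tilde u)$ for $J=1$ and $(R_-\tilde u,-\tilde u)$ for $J=-1$. Inserting them in (8) proves property 3. ∎

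### B. Proof of Lemma 5

Let $\mathcal T=(\Pi_{k-j})_{k,j\in\mathbb Z}$, indexed by scalars in query order. It is a banded, $p$-periodic Z-matrix with $\operatorname{Re}\mathcal T\succeq\epsilon I$ for some $\epsilon>0$. For $q=(\varrho^{-k}\mathbf 1)_k$, property 2 gives $\mathcal Tq\ge0$ and $\mathcal T^Tq\ge0$.

Apply Gaussian elimination to the section of $\mathcal T$ on $[-N,N]$, starting from the largest index. Every Schur complement is a Z-matrix with real part at least $\epsilon I$. Splitting each pivot equally gives a factorization $\Psi_2^T\Psi_1$ into banded lower triangular Z-matrices with the same diagonal, which is at least $\sqrt\epsilon$. Their inverses are nonnegative. The section and its transpose still map $q$ to nonnegative vectors, so $\Psi_iq\ge0$.

Row $a$ of each factor depends on $N$ through finitely many entries of the inverse of the section on $(a,N]$. These entries are nonnegative, increase with $N$, and are at most $1/\epsilon$. Hence the factors are uniformly bounded and converge entrywise to banded periodic factors of $\mathcal T$ with the same sign properties.

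Finally, $\epsilon|x|^2\le|\Psi_1x||\Psi_2x|$ bounds the inverses of the factors uniformly in $N$. So the limits have bounded lower triangular inverses, and their polynomial symbols are invertible on the closed disc. ∎

### C. Proof of Lemma 6

For $w>0$, the entries of $\Psi_i(w)$ are nonincreasing in $w$. Since $e_i\ge0$ and $w\le\varrho<1/\varrho$,

$$\Psi_2(w)^Te_1\ge\Pi(\varrho)\mathbf 1\ge0,\qquad\Psi_1(w)^Te_2\ge\Pi(1/\varrho)^T\mathbf 1\ge0.$$

At $w$, both $\Psi_1+\eta\Psi_2$ and $\Psi_2+\eta\Psi_1$ are invertible Z-matrices with nonnegative row sums. Therefore

$$a:=H_+^Te_1=(\Psi_1+\eta\Psi_2)^{-T}\Psi_2^Te_1\ge0,\qquad b:=H_-^Te_2=(\Psi_2+\eta\Psi_1)^{-T}\Psi_1^Te_2\ge0.$$

Put $b'=\Theta^{-T}b$. Then $e_1=\Theta^Ta+\eta a$ and $e_2=b'+\eta b$. Accretivity gives $|b'|\le|e_2|$, and

$$e_1^TH_+e_1=a^T\Theta a+\eta|a|^2,\qquad e_2^TH_-e_2=b'^T\Theta b'+\eta|b|^2.$$

On the other hand,

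$$e_1^Te_2=2a^T(\operatorname{Re}\Theta)b'-a^Tb+\eta a^Tb'+\eta e_1^Tb.$$

Drop the term $-a^Tb\le0$ and apply Young's inequality to the other three terms. ∎

### D. Proof of Theorem 2

Let $\kappa$ be large and $p\le\kappa^{1-\varepsilon}$; for part a), take $\varepsilon=\frac12$. Put $\Lambda=\log\kappa$ and $\delta=\Lambda m^{\varepsilon/3}$. The symbol $\lesssim$ hides constants depending only on $\varepsilon$, and $O_1(x)$ denotes a matrix with trace norm $\lesssim x$.

It suffices to prove the bounds for every $r=1-\varrho$ with $r<1-\rho$ and $r\le pm$. Since $e_1^Te_2=e_2^T\Theta(\varrho)e_2>0$, we may scale $\Pi$ so that

$$e_1^Te_2=r/m.$$

Let $s\in[m^{2\varepsilon/3},m^{\varepsilon/3}]$, $w=\frac{1-s}{1+s}$ and $Z_\pm=sY_\pm(w)$. Then $r\le s$, $w\le\varrho$ and $pm/s\le\delta$. The range of $s$ has logarithmic length $\varepsilon\Lambda/3$.

**Step 1 (representation).** Omit the subscript $\pm$. The Herglotz formula reads

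$$Y(w)=Y_0+\int\frac{e^{it}+w}{e^{it}-w}\,d\mu(t).$$

Here $\mu$ is a positive semidefinite matrix measure with total mass $\operatorname{Re}Y(0)$, which has trace $p$, and $Y_0$ is the skew part of $Y(0)$.

Since $Y(0)$ is triangular, the strictly lower triangular parts of $Y_0$ and $\operatorname{Re}Y(0)$ agree. By dyadic splitting, this part is a sum of $\lceil\log_2p\rceil$ block compressions of $\operatorname{Re}Y(0)$, each of trace norm at most $p$. Thus $Y_0=O_1(p\Lambda)$.

With $\omega=\tan(t/2)$, the kernel multiplied by $s$ is $\frac s{s+i\omega}+s^2\frac{i\omega}{s+i\omega}$. Define the real symmetric matrices

$$S=\int\frac s{s+|\omega|}\,d\mu,\qquad\dot S=s\frac{dS}{ds}=\int\frac{s|\omega|}{(s+|\omega|)^2}\,d\mu.$$

They satisfy $0\preceq\dot S\preceq S$ and $\operatorname{tr}S\le p$. Because

$$\Big|\frac s{s+i\omega}-\frac s{s+|\omega|}\Big|\le\frac{2s|\omega|}{(s+|\omega|)^2},$$

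the Cauchy–Schwarz inequality gives

$$Z=S+\dot S^{1/2}V\dot S^{1/2}+O_1(p\delta),\qquad\|V\|\le2.\tag{9}$$

In particular, $Z_\pm=O_1(p)$, and (7) becomes

$$\Theta^{-1}Z_++Z_-\Theta=F,\qquad F=O_1(p\delta).\tag{10}$$

**Step 2 (the rate bounds $Z_\pm$ from below).** The Herglotz formula and the Cauchy–Schwarz inequality give, for real vectors $x,e$,

$$\big(x^T(Y(\varrho)+Y(w)^T)e\big)^2\le\frac{4(1-w\varrho)^2}{(1-w^2)(1-\varrho^2)}\,\big(x^TY(w)x\big)\big(e^TY(\varrho)e\big).$$

The fraction is at most $36s/r$. Apply this to $(Y_+,e_2)$ and $(Y_-,e_1)$, using (6) and $e_1^Te_2=r/m$. For $\tilde e_1=e_1+\frac msZ_+^Te_2$ and $\tilde e_2=e_2+\frac msZ_-^Te_1$, we get

$$\tilde e_1\tilde e_1^T\preceq36\operatorname{Re}Z_+,\qquad\tilde e_2\tilde e_2^T\preceq36\operatorname{Re}Z_-.$$

Since $\frac ms\|Z_\pm\|\lesssim\delta$, it follows that $|e_i|^2\lesssim p$ and $|e_i-\tilde e_i|^2\lesssim p\delta$. With (9), this yields

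$$e_1e_1^T\preceq216\,S_++O_1(p\delta),\qquad e_2e_2^T\preceq216\,S_-+O_1(p\delta).$$

Let $\eta\in\{\Lambda^{-1/2},\Lambda^{-1}\}$, so that $\delta\le\eta^3$, and put $\Sigma_\pm=S_\pm+\eta^3I$. The matrices $H_\pm$ are accretive with norm at most $1/\eta$. Lemma 6 therefore gives

$$r/m\lesssim\ell+p\eta,\qquad\text{where }\ell:=\sum_\pm\operatorname{tr}(\Sigma_\pm H_\pm).\tag{11}$$

**Step 3 (a trace identity).** The matrices $P_\pm=I-\eta H_\pm$ are contractions and commute with $\Theta$. They satisfy $P_+=\Theta H_+$, $P_-=\Theta^{-1}H_-$ and $P_+P_-=H_+H_-$. Hence $\Theta^{\mp1}P_+P_-=H_\pm-\eta P_+P_-$. Multiplying (10) by $P_+P_-$ and taking traces gives

$$\sum_\pm\operatorname{tr}(Z_\pm H_\pm)=\operatorname{tr}\big((F+\eta Z_++\eta Z_-)P_+P_-\big)\lesssim p\eta.$$

Write $E_\pm=\dot S_\pm^{1/2}V_\pm\dot S_\pm^{1/2}$. By (9), $Z_\pm=\Sigma_\pm+E_\pm+O_1(p\eta^3)$, and so

$$\ell\lesssim\sum_\pm|\operatorname{tr}(E_\pm H_\pm)|+p\eta.\tag{12}$$

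**Step 4 (part b).** We have $\int\operatorname{tr}\dot S_\pm\,ds/s\le p$. Hence some $s$ in our range satisfies $\sum_\pm\operatorname{tr}\dot S_\pm\lesssim p/\Lambda$. For this $s$, (11) and (12) give

$$r/m\lesssim\frac p{\eta\Lambda}+p\eta.$$

The choice $\eta=\Lambda^{-1/2}$ proves b).

**Step 5 (part a).** Now let constants depend on $p$, and take $\eta=1/\Lambda$. Put

$$\phi=\sum_\pm\operatorname{tr}(\Sigma_\pm^{-1}\dot S_\pm),\qquad\psi=\sum_\pm\operatorname{tr}(\Sigma_\pm^{-1/2}\dot S_\pm).$$

These are the derivatives of $\sum\log\det\Sigma_\pm$ and $2\sum\operatorname{tr}\Sigma_\pm^{1/2}$ with respect to $\log s$. The eigenvalues of $\Sigma_\pm$ lie in $[\eta^3,p+1]$. So we can fix $s$ with

$$\phi\lesssim\frac{\log\Lambda}\Lambda,\qquad\psi\lesssim\frac1\Lambda.$$

Equation (10) implies

$$H_+Z_+H_+=P_+FH_+-P_+Z_-P_+,\qquad H_-Z_-H_-=H_-FP_--P_-Z_+P_-.$$

Thus $N_\pm:=H_\pm(\Sigma_\pm+E_\pm)H_\pm$ has norm $\lesssim1$. For either sign, put

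$$X=\Sigma^{1/2}H\Sigma^{1/2},\qquad Q=\Sigma^{-1/2}\dot S^{1/2},\qquad\tilde E=QVQ^T.$$

Then $X$ is accretive, $\|\tilde E\|_1\le2\phi$ and $\operatorname{tr}(EH)=\operatorname{tr}(\tilde EX)$. Moreover $X(I+\tilde E)X=\Sigma^{1/2}N\Sigma^{1/2}$, and hence

$$X^TX=2(\operatorname{Re}X)X+X\tilde EX-\Sigma^{1/2}N\Sigma^{1/2}.\tag{13}$$

Let $\xi=\max_\pm\|X_\pm\|$. By (12),

$$\|\operatorname{Re}X\|\le\operatorname{tr}X\le\ell\lesssim\phi\xi+\eta.$$

So (13) gives $\xi^2\lesssim\phi\xi^2+\eta\xi+1$. As $\phi$ is small, $\xi\lesssim1$.

Returning to (13), we find that $X^TX$ is bounded above by a constant times $\Sigma+(\phi+\eta)I$. The same holds for $XX^T=2X\operatorname{Re}X-X^2$. The square root is operator monotone, so $(X^TX)^{1/2}$ and $(XX^T)^{1/2}$ are bounded above by a constant times $\Sigma^{1/2}+\sqrt{\phi+\eta}\,I$. The polar decomposition and the Cauchy–Schwarz inequality now give

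$$|\operatorname{tr}(\tilde EX)|\le2\|Q^TXQ\|_1\lesssim\operatorname{tr}\!\big(Q^T(\Sigma^{1/2}+\sqrt{\phi+\eta}\,I)Q\big)\le\psi+\phi\sqrt{\phi+\eta}\lesssim\frac1\Lambda.$$

With (11) and (12), we conclude that $r/m\lesssim1/\Lambda$.

Finally, Lemma 4 used only matrices $J$ with eigenspaces of equal dimension, which proves the last assertion of the theorem. ∎

### E. Proof of Theorem 3

Here $\lesssim$ hides absolute constants, independent of $\alpha\le1$ until $\alpha$ is fixed. Write $\Delta x_k=x_k-x_{k-1}$ and $\|x\|_T^2=\sum_{k=2}^T|x_k|^2$. Define

$$\mathcal E_k=|g_k|^2+|\Delta g_k|^2+|a_k|^2+\frac1\nu\sum_j\big(|b_k^j|^2+\nu^{-2}|v_k^j|^2\big).$$

Since $\nabla f$ is 1-Lipschitz, $|h_k|\le|a_k|$ and $\mathcal E_{k+1}\lesssim\mathcal E_k$. Terms with time index 0 or 1 can therefore be absorbed in $\mathcal E_0$. For $T\ge2$, put

$$\begin{aligned}
\mathsf G^2&=\mathcal E_0+|g_T|^2+\|\Delta g\|_T^2+\nu^{-1}\textstyle\sum_j\big(|b_T^j|^2+\gamma_j\|b^j\|_T^2\big),\\
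\mathsf H^2&=\mathcal E_0+\|h\|_T^2+\nu^{-3}\textstyle\sum_j\big(|v_T^j|^2+\gamma_j\|v^j\|_T^2\big).
\end{aligned}$$

Since $\sum_j\gamma_j\le1$, the recursions give

$$\|\Delta\bar b\|_T\lesssim\mathsf G,\qquad\|\Delta\bar v\|_T\lesssim\sqrt\nu\,\mathsf H,\qquad\|\Delta a\|_T+|a_T|\lesssim\alpha\mathsf G.$$

All sums over $k$ below run from 2 to $T$.

**Step 1 (terms containing $J$).** Put $b^0=\Delta g$, $\gamma_0=1$ and $c^j=b^j-b^{j-1}$. Then $\Delta c_k^j=\gamma_{j-1}b_{k-1}^{j-1}-\gamma_jb_{k-1}^j$, and

$$h_k^TJc_k^j=\Delta\big((v^j)^TJc^j\big)_k-(v_{k-1}^j)^TJ\big((1-\gamma_j)\Delta c_k^j-\gamma_jc_{k-1}^j\big).$$

The last term is at most $3\gamma_j|v_{k-1}^j|\big(|b_{k-1}^j|+|b_{k-1}^{j-1}|\big)$ in modulus. Sum over $k$ and over $j\le i$, apply the Cauchy–Schwarz inequality, and average over $i$. The same argument applies with the two families of filters exchanged. This yields

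$$\Big|\sum h_k^TJ\bar b_k\Big|+\Big|\sum\Delta g_k^TJ\bar v_k\Big|\lesssim\nu^2\mathsf{GH}.\tag{14}$$

Apply the identity once more, to $c=g-b^\nu$ and $v^\nu$. Here $\Delta c_k=\gamma_\nu b^\nu_{k-1}$ and $\gamma_\nu\le m/\nu$, so

$$\Big|\sum h_k^TJg_k\Big|\lesssim\nu^2\mathsf{GH}+\nu\sqrt m\,\mathsf H\|g\|_T.\tag{15}$$

**Step 2 (quadrature errors).** Let $E_k$ be half the difference of the trapezoidal errors along the steps of the two paths $z\pm a$. Averaging (4) over the two paths and using (14), we get

$$\sum|E_k|+\|\Delta g\|_T^2+\|\Delta h\|_T^2\le2\sum\big(\Delta g_k^TJ\Delta z_k+\Delta h_k^TJ\Delta a_k\big)\lesssim\alpha^2\mathsf{GH}+\alpha\mathsf G\|\Delta h\|_T.$$

By Young's inequality, the left side is $\lesssim\alpha^2(\mathsf{GH}+\mathsf G^2)$.

**Step 3 (dissipation).** Let $\theta_k=\frac12\big(f(z_k+a_k)-f(z_k-a_k)\big)-g_k^Ta_k$. By (4), $|\theta_k|\lesssim|a_k|^2$. The trapezoidal rule gives the identity

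$$\tfrac12(a_k+a_{k-1})^T\Delta g_k-\tfrac12(h_k+h_{k-1})^T\Delta z_k=E_k-\Delta\theta_k.\tag{16}$$

Each filter satisfies

$$2\Delta g_k^Tb_k^j\ge|b_k^j|^2-|b_{k-1}^j|^2+\gamma_j|b_{k-1}^j|^2.$$

The same holds for the pair $(h,v^j)$, and for $(\Delta g,g)$ with $\gamma=0$.

In the first term of (16), replace $\frac12(a_k+a_{k-1})$ by $\alpha(g_k+\bar b_k)$. After summation, the error is $\lesssim\alpha\mathsf G\|\Delta g\|_T$. With $\tau=h+\nu^{-2}\bar v$, the second term equals

$$\tfrac{\alpha^2}2\big(h_k^T\tau_k+h_{k-1}^T\tau_{k-1}-h_k^T\Delta\tau_k\big),$$

and $\|\Delta\tau\|_T\lesssim\|\Delta h\|_T+\nu^{-3/2}\mathsf H$. Sum (16), apply the filter inequalities and Young's inequality, and use Step 2. For large $\nu$, this gives

$$\alpha\mathsf G^2+\alpha^2\mathsf H^2\lesssim\sum|E_k|+\|\Delta g\|_T^2+\|\Delta h\|_T^2+|a_T|^2+\mathcal E_0\lesssim\alpha^2(\mathsf{GH}+\mathsf G^2)+\mathcal E_0.$$

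We have $\alpha^2(\mathsf{GH}+\mathsf G^2)\lesssim\sqrt\alpha\,(\alpha\mathsf G^2+\alpha^2\mathsf H^2)$. Fixing a sufficiently small absolute $\alpha$ therefore yields $\mathsf G^2+\mathsf H^2\lesssim\mathcal E_0$.

**Step 4 (rate).** Applied to the two query points, (4) gives $m|a_k|^2\le2h_k^TJa_k$. With (14) and (15), it follows that

$$m\|a\|_T^2\lesssim\nu^2\mathcal E_0+\nu\sqrt{m\mathcal E_0}\,\|g\|_T.$$

Since $2^\nu\le2\kappa\nu$, the filter terms of $\sum\mathcal E_k$ are $\lesssim\kappa\nu\mathcal E_0$. In particular, $\|g\|_T\lesssim\|a\|_T+\sqrt{\kappa\nu\mathcal E_0}$. Combining these estimates and letting $T\to\infty$, we obtain

$$\sum_{k\ge0}\mathcal E_k\le N\mathcal E_0\qquad\text{with }N\lesssim\kappa\nu^2.$$

By time invariance, this holds from every starting time. The tail sums thus contract by the factor $1-1/N$ in each step, and $\mathcal E_k\le N(1-1/N)^k\mathcal E_0$.

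By (4), $m|z_k-z_f^*|\le2|\nabla f(z_k)|\le2(|g_k|+|a_k|)$. Hence $\mathcal E_k$ is equivalent to the squared distance of the state from $(z_f^*,0,\dots,0)$, with constants depending only on $\kappa$. As $\nu\lesssim\log\kappa$, the theorem follows. ∎
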